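# Temporal Fair Division of Indivisible Items: Limits of the Tractable Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

Indivisible items arrive in a known order and are assigned irrevocably to $n$ agents with additive valuations. An allocation is TEF1 if it is envy-free up to one item after every round. Choi, Li, and Teh (2026) identified several settings in which such an allocation exists or can be found efficiently. We prove limits on how far their results extend. First, their guarantee for two item types fails for three, for every $n\ge3$ and for both goods and chores. It fails even when all agents rank the items identically, all but one share a valuation, and all absolute values lie within a factor $1+\varepsilon$ of one another. Second, under the same restrictions and with $n$ part of the input, deciding TEF1 existence is strongly NP-complete and W[1]-hard in $n$. Third, under the Exponential Time Hypothesis, the exponents of both of their dynamic programs are optimal up to constant factors: $\Theta(nk)$ for $k$ item types and $\Theta(n^2)$ for bounded integer values. Finally, a set of item types guarantees TEF1 together with Pareto optimality for every arrival sequence if and only if it satisfies their agreement-after-scaling condition.

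## 1 Introduction

When indivisible items are divided among agents, some envy may be unavoidable. *Envy-freeness up to one item* (EF1) asks that any envy between two agents disappear after one item is set aside. With additive valuations, an EF1 allocation always exists, whether the items are goods, chores, or a mixture (Lipton et al. 2004; Aziz et al. 2022).

If the items are handed out over time, it is natural to ask for EF1 after every round. This requirement is called *temporal EF1* (TEF1). It can be impossible to meet even when the whole sequence is known in advance (He et al. 2019; Teh 2026). In many applications, however, the sequence is repetitive. A hospital roster, for instance, may consist entirely of day, evening, and night shifts.

Choi, Li, and Teh (2026) show that such structure helps. With $k$ item types, they maintain envy-freeness up to $\lceil k/2\rceil$ items, which is TEF1 for $k\le2$. They decide TEF1 existence for $m$ items with two dynamic programs. One uses $m^{O(nk)}$ states, and the other uses $(mU)^{O(n^2)}$ states when values are integers in $[-U,U]$. They also obtain TEF1 with Pareto optimality when valuations agree after agent-specific scaling.

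The known negative results do not show where these guarantees stop. They use more than three types, and the hardness proofs need unboundedly many types and exponentially large values. We therefore ask:

> *Does TEF1 remain achievable with three item types? Can either dynamic program be made substantially faster? Does any other set of item types guarantee TEF1 together with Pareto optimality?*

We answer all three questions in the negative, the second under a standard complexity assumption.

### 1.1 Our Results

The first three results hold separately for goods and for chores, and hence also for mixed manna.

**Three item types.** For every $n\ge3$, we construct an instance with three types and no TEF1 allocation (Theorem 4.2). All agents rank the types identically, $n-1$ agents share a valuation, and the ratio of any two values is arbitrarily close to $1$. Thus TEF1 is guaranteed for $n$ agents and $k$ types exactly when $\min\{n,k\}\le2$. In particular, the bound $\lceil k/2\rceil$ is optimal for $k\le4$, even with full knowledge of the sequence.

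**Hardness with three types.** Under the same restrictions, and with $n$ part of the input, deciding TEF1 existence is strongly NP-complete and W[1]-hard in $n$ (Theorem 4.5).

**Limits of the exact algorithms.** Under the Exponential Time Hypothesis (ETH), there is an absolute constant $\delta>0$ with two properties (Theorem 5.2). For fixed $n,k\ge3$ with $\delta nk\ge1$, no algorithm decides instances $I$ with $k$ types in time $O(|I|^{\delta nk})$. For fixed $n\ge3$, no algorithm decides instances with integer values in $[-U,U]$ in time $2^{o(m)}U^{\delta n^2}$.

**Necessity of agreement after scaling.** Suppose a set of types violates agreement after scaling. Then, for every $\ell$, some instance with these types and at most $n$ rounds has no Pareto optimal allocation that is envy-free up to $\ell$ items after every round (Theorem 6.1).

### 1.2 Related Work

**Temporal fair division.** He et al. (2019) give a goods instance with three agents and no TEF1 allocation. Elkind et al. (2025) prove NP-hardness for goods, and existence for two agents and for two types of goods or of chores. Cookson et al. (2025, Table 1) list EF1 up to each day under identical orderings as open. Theorem 4.2 shows that it cannot be guaranteed.

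The closest negative results are those of Teh (2026). He proves nonexistence and NP-completeness for chores for every fixed $n\ge3$, even with nearly equal costs. He adds a large constant to all costs and inserts filler chores to keep bundle sizes balanced, and our blocks in Section 3 use the same device. He also observes that hardness for fixed $n$ needs many types and large values, unless P = NP. With only three types and a common ranking, we cannot design a new item for each constraint. We encode the constraints in the arrival order instead.

**Packing lower bounds.** Bin packing with unary sizes is NP-hard (Garey and Johnson 1979) and W[1]-hard in the number of bins (Jansen et al. 2013). Bliem et al. (2016) use the latter result in non-temporal fair division. Bringmann et al. (2026) prove a tight ETH bound for bin packing. Lemma 5.1 is a multidimensional variant of their reduction and rests on their idea of reusing digits across bins. We include a proof of the form we need.

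**Pareto optimality.** Elkind et al. (2025) show that TEF1 and Pareto optimality can be incompatible, and Benadè et al. (2024) prove related impossibilities for online rules. Theorem 6.1 identifies exactly which sets of types cause the incompatibility. Its proof uses improving trade cycles, a standard tool for fractional Pareto optimality (see Sandomirskiy and Segal-Halevi 2022).

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. An instance has agents $N=[n]$ and $m$ items, partitioned into a sequence of rounds. Agent $i$ has an additive real valuation $v_i$. The *type* of item $o$ is the vector $(v_1(o),\dots,v_n(o))$. In our *goods* instances all values are positive, and in our *chores* instances all values are negative. *Mixed manna* allows arbitrary signs.

An allocation $(A_1,\dots,A_n)$ assigns every item to one agent. It is *Pareto optimal* if no other allocation makes some agent better off and nobody worse off.

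**Definition 2.1 (EF$\ell$ and TEF$\ell$).** An allocation is *EF$\ell$* if, for all distinct $i,j$, some set $X$ of at most $\ell$ items satisfies $v_i(A_i\setminus X)\ge v_i(A_j\setminus X)$. It is *TEF$\ell$* if its restriction to the first $t$ rounds is EF$\ell$ for every $t$.

In computational statements, the input $I$ lists the items one by one with integer values in binary, and $|I|$ is its length. We use ETH through the following consequence of the sparsification lemma (Impagliazzo et al. 2001): there is $\eta>0$ such that satisfiability of 3-CNF formulas with $L$ clauses cannot be decided in time $O(2^{\eta L})$.

For a vector $x$, we write $x[c]$ for coordinate $c$ and $\|x\|$ for the maximum norm. Inequalities involving vectors, including strict ones, are required in every coordinate.

## 3 From Queues to Arrival Sequences

We first describe a game in which agents line up according to envy and then receive prescribed vectors. We then show that arrival sequences can simulate this game.

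**Definition 3.1 (Script).** Give each agent $i$ a *class* $\gamma(i)\in[D]$. A *state* assigns a vector $x_i\in\mathbb Z^D$ to each agent. Agent $i$ *envies* $j$ if $x_j[\gamma(i)]>x_i[\gamma(i)]$. A *queue* is an ordering of the agents, and it is *valid* if nobody envies an agent ahead of her.

A *script* is a sequence of $S$ steps, each a list $(z_1,\dots,z_n)$ of *offers* in $\mathbb Z^D$. To execute a step, choose a valid queue and add $z_p$ to the vector of the agent in place $p$, for every $p$. The script is *playable* if, starting from the zero state, all steps can be executed so that the final state also has a valid queue.

A state in which two agents envy each other has no valid queue. For a given script, let
$$R:=1+\sum_{\text{steps}}\max_p\|z_p\|.$$
Any sum of offers from distinct steps has norm at most $R$.

**Definition 3.2 (Encoding).** An *encoding* of a script consists of a finite set $W\subset\mathbb Z^D$ of *weights*, two weights $\alpha,\beta\in W$, and a vector $\rho$, such that:

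1. $2R<w\le\beta$ for every $w\in W$, and $\beta-\alpha>2R$;
2. for every offer $z$ and every $\sigma\in\{-1,1\}$, there is a sequence of weights, called a *word*, that starts with $\beta,\alpha$ and sums to $\rho+\sigma z$.

An encoding yields a goods instance, for which we set $\sigma=-1$, and a chores instance, for which we set $\sigma=1$. Every item has a weight $w\in W\cup\{0\}$, and agent $i$ values it at
$$\sigma\bigl(w[\gamma(i)]-H\bigr).$$
Here $H$ is any integer exceeding every coordinate of the total weight of all items.

One item arrives per round, and the sequence is divided into *blocks* of $n$ items. The first and last blocks contain only items of weight $0$. Between them, each step $(z_1,\dots,z_n)$ contributes *phases* $p=1,\dots,n$. In phase $p$, put $z=z_{n+1-p}$ for goods and $z=z_p$ for chores, and let $w_1,\dots,w_r$ be the word for $\rho+\sigma z$. The phase consists of the blocks
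$$(0,\dots,0,w_1),\qquad\text{then}\qquad(\underbrace{0,\dots,0}_{p-1},w_t,\underbrace{0,\dots,0}_{n-p})\quad\text{for }t=2,\dots,r.$$

Because $H$ is large, TEF1 gives every agent one item per block. The first block of a phase selects an agent, subject to the queue condition. The other blocks force the rest of the word onto that agent.

**Lemma 3.3.** *The goods instance has a TEF1 allocation if and only if the script is playable. The same holds for the chores instance.*

Each instance has at most $|W|+1$ types. If all words have length at most $r$, it has $O(n^2Sr)$ items. The next lemma trades the number of weights against the length of the words.

**Lemma 3.4.** *Every script has the following explicit encodings.*

*(a) If $D=2$, one with two weights, of norm $O(R)$, and words of length $O(R^2)$.*

*(b) If $D=2$, $h\ge1$, and $|z[1]|\le R_1$ for every offer $z$, one with $h+2$ weights, of norm $O(2^hR)$, and words of length $O(hR_1+h^2R^{1/h})$.*

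*(c) For any $D$, one with weights of norm $O(R)$ and words of length three.*

Part (a) uses two long, nearly parallel vectors that generate $\mathbb Z^2$. The proofs appear in Appendix A.

## 4 Three Item Types

A script addresses places in a queue, so it cannot directly give anything to a named agent. Our main construction overcomes this by testing where a particular agent stands.

Let $n\ge3$, and suppose agent $e$ is alone in her class. Write $\langle p,q\rangle$ for the vector with $q$ in coordinate $\gamma(e)$ and $p$ in all other coordinates. Thus $e$ compares second entries, and everyone else compares first entries. A *ladder state* gives the vectors $\langle1,1\rangle,\dots,\langle n,n\rangle$ to the agents in some order. The holder of $\langle u,u\rangle$ has *rank* $u$. These two notions do not depend on $e$.

For a target $r\in\{2,\dots,n\}$, define rows $X^0,\dots,X^5$ by the following table, except that $X^4_r:=\langle n+1,n+1\rangle$.

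| | $u=1$ | $u=2$ | $u=3$ | $u\ge4$ |
|---|---|---|---|---|
| $X^0_u$ | $\langle1,1\rangle$ | $\langle2,2\rangle$ | $\langle3,3\rangle$ | $\langle u,u\rangle$ |
| $X^1_u$ | $\langle2,0\rangle$ | $\langle0,1\rangle$ | $\langle3,3\rangle$ | $\langle u+2,u+2\rangle$ |
| $X^2_u$ | $\langle5,4\rangle$ | $\langle0,0\rangle$ | $\langle1,3\rangle$ | $\langle u+2,u+2\rangle$ |
| $X^3_u$ | $\langle4,1\rangle$ | $\langle0,0\rangle$ | $\langle5,2\rangle$ | $\langle u+2,u+2\rangle$ |
| $X^4_u$ | $\langle0,1\rangle$ | $\langle2,0\rangle$ | $\langle3,0\rangle$ | $\langle u,0\rangle$ |
| $X^5_u$ | $\langle1,1\rangle$ | $\langle2,2\rangle$ | $\langle3,3\rangle$ | $\langle u,u\rangle$ |

The script $\mathrm{Test}(e,r)$ has five steps. Step $s$ offers $X^s_u-X^{s-1}_u$ to place $p$, where $u$ is the column with the $p$-th smallest first entry in row $X^{s-1}$.

**Lemma 4.1.** *Starting from a ladder state, all steps of $\mathrm{Test}(e,r)$ can be executed if and only if $e$ has rank $r$. Every complete execution ends in the starting state.*

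Row $X^1$ excludes rank $1$ for $e$, but it gives her a choice of place if she has rank $2$. If she deviates from the table, two other agents are forced to exchange places at the next step, and this creates mutual envy. Row $X^4$ then excludes all remaining ranks except $r$.

A script that requires $e$ to have two different ranks is not playable. This gives our counterexample.

**Theorem 4.2.** *For every $n\ge3$ and $\varepsilon>0$, there are a goods instance and a chores instance with $n$ agents, $O(n^4)$ items, and no TEF1 allocation, in each of which:*

*(i) there are three item types, and all agents rank them in the same strict order;*

*(ii) $n-1$ agents have the same valuation;*

*(iii) $\max_{i,o}|v_i(o)|\le(1+\varepsilon)\min_{i,o}|v_i(o)|$.*

TEF1 allocations of mixed manna always exist for two types (Choi et al. 2026, Theorem 3.1) and for two agents (Elkind et al. 2025, full version). We obtain the exact boundary.

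**Corollary 4.3.** *Every mixed manna instance with $n$ agents and at most $k$ types has a TEF1 allocation if and only if $n\le2$ or $k\le2$.*

The test also lets us encode packing problems. A *packing instance* with $b$ bins and dimension $d$ consists of pieces $s_1,\dots,s_g\in\mathbb Z_{\ge0}^d$ and capacities $C_1,\dots,C_b\in\mathbb Z_{\ge0}^d$. It is *feasible* if the pieces can be assigned to bins so that those in each bin $u$ sum to at most $C_u$.

We represent the bins by $b$ agents of one class who are indifferent to the pieces, so any of them may take the next piece. Each dimension is checked by one further agent, whose rank is fixed by Lemma 4.1.

**Lemma 4.4.** *Consider a packing instance with $b\ge2$ bins, dimension $d\ge1$, $g\ge1$ pieces, and entries at most $Y$. In polynomial time, one can construct a script with $n=b+d$ agents and $d+1$ classes that is playable if and only if the instance is feasible. Every class other than class $1$ contains one agent. The script has $S=g+5d+3$ and $R=O(n^2+gY)$, and every offer satisfies $|z[1]|\le n+2$.*

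**Theorem 4.5.** *Fix $\varepsilon>0$, and let $n$ be part of the input. Deciding TEF1 existence for goods instances satisfying (i)–(iii) is strongly NP-complete and W[1]-hard with respect to $n$. The same holds for chores.*

The proofs appear in Appendix B.

## 5 Limits of the Exact Algorithms

After each item, the dynamic programs of Choi et al. (2026, Theorems 3.2 and 6.1) store at most
$$(m+1)^{k(n-1)}\qquad\text{and}\qquad(2mU+1)^{n(n-1)}(U+1)^{n^2}$$
states, respectively. To match these exponents, we spread a formula evenly over all bins and all dimensions of a packing instance.

**Lemma 5.1.** *Fix $b\ge2$ and $d\ge1$. A 3-CNF formula with $L$ clauses can be transformed in polynomial time into a packing instance with $b$ bins and dimension $d$ that is feasible if and only if the formula is satisfiable. The instance has $O(L)$ pieces, and its entries are $O(2^{800L/(bd)}L^b)$. The implicit constants may depend on $b$ and $d$.*

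For few types, we use $n-1$ bins and one dimension. The extra types act as digits in Lemma 3.4(b), which supplies the factor $k$ in the exponent. For bounded values, we use about $n/2$ bins and $n/2$ dimensions.

**Theorem 5.2.** *Assume ETH. There is an absolute constant $\delta>0$ such that the following statements hold, both for goods and for chores.*

*(a) For all fixed $n,k\ge3$ with $\delta nk\ge1$, TEF1 existence with $n$ agents and at most $k$ types cannot be decided in time $O(|I|^{\delta nk})$. This holds even if $n-1$ agents have the same valuation.*

*(b) For every fixed $n\ge3$, TEF1 existence with $n$ agents and integer values in $[-U,U]$ cannot be decided in time $2^{o(m)}U^{\delta n^2}$.*

Part (a) applies to each pair $(n,k)$ separately. The exponent must therefore grow linearly in $k$ with three agents, and linearly in $n$ with three types. The proofs appear in Appendix C.

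## 6 Necessity of Agreement after Scaling

We now turn to Pareto optimality. For a type $\tau\in\mathbb R^n$, let $N(\tau):=N$ if all coordinates of $\tau$ are negative, and let $N(\tau):=\{i:\tau_i>0\}$ otherwise. A set $\mathcal T$ of types satisfies *agreement after scaling* if there are $c_1,\dots,c_n>0$ such that
$$\tau_i/c_i=\tau_j/c_j\qquad\text{for all }\tau\in\mathcal T\text{ and }i,j\in N(\tau).$$
This restates Definition 4.1 of Choi et al. (2026).

If the condition fails, some cycle of agents can all gain by trading items. A large batch of type $\tau$ forces every agent in $N(\tau)$ to hold many copies of it. Successive large batches therefore make the trade possible.

**Theorem 6.1.** *For every set $\mathcal T\subseteq\mathbb R^n$, the following are equivalent.*

*(a) $\mathcal T$ satisfies agreement after scaling.*

*(b) Every instance with types in $\mathcal T$ has an allocation that is EF1 and Pareto optimal after every round.*

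*(c) For some $\ell$, every instance with types in $\mathcal T$ and at most $n$ rounds has a TEF$\ell$ allocation that is Pareto optimal after the last round.*

The implication from (a) to (b) is Theorem 4.2 of Choi et al. (2026), and (b) immediately implies (c). We prove that (c) implies (a) in Appendix D.

## 7 Conclusion

With at least three agents, two item types is the exact limit for guaranteed TEF1 existence. With three types and an unrestricted number of agents, existence is already NP-complete to decide. Under ETH, neither dynamic program of Choi et al. can have its exponent improved by more than a constant factor. Their scaling condition characterizes the sets of types that guarantee TEF1 with Pareto optimality.

Our constructions rely on the fact that EF1 forces nearly equal items to be distributed one per agent per block. They do not show whether $\lceil k/2\rceil$ is optimal for $k\ge5$, or whether TEF2 can fail. We have also not tried to minimize the length of the three-type counterexample.

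# Appendix

## A Omitted Proofs from Section 3

### A.1 Proof of Lemma 3.3

**The condition within a block.** By the choice of $H$, every bundle $B$ satisfies
$$H(|B|-1)<|v_i(B)|\le H|B|.$$
A bundle with more items thus has strictly larger absolute value for every agent. Consequently, EF1 fails if two bundle sizes differ by at least two, and it holds between agents whose bundles have equal size. Every TEF1 allocation therefore gives each agent one item per block.

Consider any allocation with one item per agent per block. Let the *load* $y_i$ be the total weight held by $i$ at the start of the current block. Suppose $j$ receives an item of weight $w$, and $i$ is served later in the same block. In between, $j$ has one more item than $i$.

For goods, only $i$ can envy $j$ at that time. For chores, only $j$ can envy $i$. In both cases, the best deletion is an item of weight $0$ from $j$'s bundle, and $j$ holds one from the first block. After this deletion, the multiples of $H$ cancel. Hence the allocation is TEF1 if and only if every such pair satisfies
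$$y_i[c]\le y_j[c]+w[c],\qquad c=\begin{cases}\gamma(i)&\text{for goods},\\ \gamma(j)&\text{for chores}.\end{cases}\tag{1}$$

Suppose $w=0$, $y_i=\lambda+\sigma x_i$, and $y_j=\lambda+\sigma x_j$ for a common vector $\lambda$ and a state $x$. Then (1) says that, in $x$,
$$i\text{ does not envy }j\ \text{ (goods)},\qquad j\text{ does not envy }i\ \text{ (chores)}.\tag{2}$$

**Loads during a step.** In both directions of the proof, we maintain the following description by induction. A step starts with loads $\lambda+\sigma x_i$, where $x$ is the current state of the script. Before block $t$ of phase $p$, with offer $z$ and word $w_1,\dots,w_r$, the agents fall into three groups.

- There are $p-1$ *finished* agents, each of whom has received one complete word in this step. A finished agent $j$ has load $\lambda+\rho+\sigma x'_j$, where $x'_j$ is $x_j$ plus her offer.
- If $t\ge2$, one agent $i$ is *active* and has load $\lambda+\sigma x_i+w_1+\dots+w_{t-1}$.
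- Every other agent $i$ is *waiting* and has load $\lambda+\sigma x_i$.

An unfinished agent $i$ has load at most
$$\lambda+\rho+\sigma(x_i+z)-(w_t+\dots+w_r).$$
Since $w_t>2R$, while $x_i+z$ and $x'_j$ have norm at most $R$, we obtain
$$y_{\text{finished}}>y_{\text{unfinished}}.\tag{3}$$

For $t\ge2$, we have $w_1+\dots+w_{t-1}-w_t>2R$. Indeed, this vector equals $\beta-\alpha$ for $t=2$ and is at least $\alpha$ for $t\ge3$. Therefore
$$y_{\text{active}}>y_{\text{waiting}}+w_t.\tag{4}$$

**From a TEF1 allocation to a play.** In the first block of a phase, everyone except the last recipient gets weight $0$. By (1) and (3), no waiting agent precedes a finished agent. The last recipient is therefore a waiting agent $i$, who becomes active. She satisfies (2) with every other waiting agent $j$.

In each later block of the phase, (1), (3), and (4) prevent a waiting agent from preceding an active or finished agent. The first $p$ positions thus belong to the active and finished agents. If the active agent occupied a position before $p$, she would receive weight $0$ and precede a finished agent, contrary to (1) and (3). She therefore occupies position $p$ and receives $w_t$. This maintains the description above.

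For goods, each selected agent envies nobody selected later, so the reverse selection order is a valid queue for $x$. For chores, each selected agent is envied by nobody selected later, so the selection order is a valid queue. In either case, the agent in place $p$ receives the word for $z_p$. The step ends with loads $\lambda+\rho+\sigma x'_i$, where $x'$ is the next state of the script.

Finally, applying (2) to the last block gives a valid queue for the final state. The script is playable.

**From a play to a TEF1 allocation.** Fix a play, including a valid queue for its final state. Define the *service order* of each state to be its chosen queue for goods, and the reverse of that queue for chores.

Consider a step from $x$ to $x'$. In each block, first serve the finished agents in the service order of $x'$. Next serve the active agent, if there is one. Then serve the waiting agents in the service order of $x$.

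Pairs within a group satisfy (1) by (2), and pairs from different groups satisfy it by (3) and (4). Each phase selects the last waiting agent in the service order of $x$, so every agent receives the word for her own offer.

Serve the first block in any order, and the last block in the service order of the final state. Condition (1) then holds throughout, so the allocation is TEF1. ∎

### A.2 Proof of Lemma 3.4

Suppose every offer is an integer combination of the weights, with coefficients of absolute value at most $E$. Set $\rho=(E+1)\sum_{w\in W}w$. Then each vector $\rho\pm z$ is a combination with coefficients between $1$ and $2E+1$. It therefore has a word that starts with $\beta,\alpha$ and has length at most $|W|(2E+1)$. We use this observation in (a) and (b).

(a) Let $K=2R+2$, $\alpha=(K,K-1)$, and $\beta=(2K+1,2K-1)$. These weights satisfy condition 1 of Definition 3.2. Moreover,
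$$(1,0)=(2K-1)\alpha-(K-1)\beta,\qquad(0,1)=K\beta-(2K+1)\alpha.$$
We may take $E=4KR$.

(b) Let $M=\lfloor R^{1/h}\rfloor+1$ and $K=2M^h>2R$. Use the weights
$$\alpha=(K,K),\qquad\beta=(2K+1,2K),\qquad\alpha_j=\alpha+(0,M^j)\quad(0\le j<h).$$
They satisfy condition 1. For an offer $(p,q)$, we have $|q|<M^h$, so $q=\sum_{j<h}q_jM^j$ with integers $|q_j|<M$. Then
$$(p,q)=p(\beta-2\alpha)+\sum_{j<h}q_j(\alpha_j-\alpha),$$
and we may take $E=2R_1+hM$.

(c) Let every coordinate of $\alpha$ equal $3R+1$, and put $\beta=2\alpha$ and $\rho=4\alpha$. Let $W$ contain $\alpha$, $\beta$, and $\alpha\pm z$ for every offer $z$. Condition 1 holds, and the words are $(\beta,\alpha,\alpha+\sigma z)$. ∎

## B Omitted Proofs from Section 4

### B.1 Proof of Lemma 4.1

Name the agents by their starting ranks. Call the queue sorted by increasing first entry *standard*. In state $X^{s-1}$, the standard queue leads to state $X^s$.

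In each of $X^0$, $X^2$, and $X^3$, sorting by first entry also sorts the second entries strictly. In these states, the standard queue is the unique valid queue, whichever agent is $e$. In particular, step 1 leads to $X^1$.

In $X^1$, the vectors of agents $3,\dots,n$ increase in both entries and exceed those of agents $1$ and $2$. Every valid queue therefore ends with $3,\dots,n$. There are three cases.

- If $e=1$, agents $1$ and $2$ envy each other, so step 2 cannot be executed.
- If $e\ge3$, agent $2$ envies agent $1$, and the standard queue $2,1,3,\dots,n$ is the unique valid queue.
- If $e=2$, both the standard queue and $1,2,3,\dots,n$ are valid.

Suppose $e=2$ and the second queue is used. Step 2 offers $\langle0,-1\rangle$ to the first place and $\langle3,4\rangle$ to the second. The resulting state has
$$x_1=\langle2,-1\rangle,\qquad x_2=\langle3,5\rangle,\qquad x_3=\langle1,3\rangle,$$
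and $x_u=\langle u+2,u+2\rangle$ for $u\ge4$. Agent $3$ envies agent $1$, who envies agent $2$, who envies every agent $u\ge4$. The next queue must therefore begin with $3,1,2$.

Step 3 offers $\langle0,0\rangle$ to the first place and $\langle-1,-3\rangle$ to the third. Afterwards, $x_3=\langle1,3\rangle$ and $x_2=\langle2,2\rangle$. Agents $3$ and $e=2$ now envy each other, so step 4 cannot be executed.

Thus the first four steps can be executed exactly when $e\ne1$, and they then lead to $X^4$. If $e\ne r$, she holds $\langle e,0\rangle$ and agent $1$ holds $\langle0,1\rangle$, so these two agents envy each other. If $e=r$, everyone else envies her and she envies nobody. The other agents have distinct first entries, so the standard queue is the unique valid queue. It leads to $X^5=X^0$. ∎

### B.2 Proof of Theorem 4.2

Put one agent $e$ in class $2$ and all others in class $1$. The first step of the script offers $\langle p,p\rangle$ to each place $p$, creating a ladder state. Follow it with $\mathrm{Test}(e,2)$ and $\mathrm{Test}(e,3)$. By Lemma 4.1, this script is not playable. It has $S=11$ and $R=O(n)$.

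Use the encoding in Lemma 3.4(a). The resulting instances have $O(n^4)$ items and, by Lemma 3.3, no TEF1 allocation. Their weights satisfy $0<\alpha<\beta$, which gives (i). The choice of classes gives (ii). Taking $H\ge(1+1/\varepsilon)\|\beta\|$ gives (iii). ∎

### B.3 Proof of Lemma 4.4

Put $b$ *ordinary* agents in class $1$. For each $h\in[d]$, put one *inspector* $e_h$ in class $h+1$. Write vectors as $(p,q)$ with $p\in\mathbb Z$ and $q\in\mathbb Z^d$, and let $\Lambda=(gY,\dots,gY)\in\mathbb Z^d$. The script has four parts.

1. Create a ladder state in one step, and run $\mathrm{Test}(e_h,b+h)$ for $h=1,\dots,d$.
2. In one step, change the vector of each rank $u\le b$ to $(0,-C_u)$, and the vectors of the other ranks to $(1,\Lambda)$.
3. For each piece $s_j$, use one step that offers $(0,s_j)$ to the first place and zero to all others.
4. In one step, offer $(0,-\Lambda)$ to the last $d$ places and zero to all others.

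Every queue is valid in the zero state, so every ladder state can be created. By Lemma 4.1, part 1 can be completed, and every completion leaves the ordinary agents in ranks $1,\dots,b$. A ladder state has a unique valid queue, so part 2 is well defined. Identify the ordinary agent of rank $u$ with bin $u$.

Before each step of parts 3 and 4, every inspector holds $(1,\Lambda)$ and every ordinary agent holds some $(0,q)$ with $q\le\Lambda$. Each ordinary agent envies each inspector, and there is no other envy. The valid queues are therefore exactly those that put all ordinary agents first. In particular, each piece can go to any bin and cannot go to an inspector.

In the final state, the inspectors hold $(1,0)$. Bin $u$ holds $(0,P_u-C_u)$, where $P_u$ is the sum of its pieces. If $P_u[h]>C_u[h]$ for some $u$ and $h$, then bin $u$ and $e_h$ envy each other. Otherwise, any queue with the ordinary agents first is valid. Hence the script is playable exactly when the packing instance is feasible.

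The script has $(1+5d)+1+g+1$ steps. All table entries lie between $0$ and $n+2$, so part 1 contributes $O(n^2)$ to $R$. The other parts contribute $O(n+gY)$. First coordinates of offers have absolute value at most $n+2$ throughout. ∎

### B.4 Proof of Theorem 4.5

An allocation can be checked in polynomial time, so the problem is in NP.

Bin packing with unary sizes and $b\ge2$ bins is NP-hard and W[1]-hard in $b$ (Garey and Johnson 1979; Jansen et al. 2013). Apply Lemma 4.4 with $d=1$, followed by Lemmas 3.4(a) and 3.3. Choose the smallest permitted $H$ with $H\ge(1+1/\varepsilon)\|\beta\|$.

The resulting goods and chores instances have $n=b+1$ agents and satisfy (i)–(iii), as in the proof of Theorem 4.2. Their numbers of items and their absolute values are polynomial in the unary input length. Each has a TEF1 allocation exactly when the packing instance is feasible. ∎

## C Omitted Proofs from Section 5

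### C.1 Proof of Lemma 5.1

**An orientation problem.** We start with a variant of the standard reduction to graph balancing (see Ebenlendr et al. 2014). Replace the occurrences of each repeated variable by distinct copies, linked by a cycle of implications. The new formula has at most $3L$ variables and $4L$ clauses, and each literal occurs at most twice.

Form a bipartite graph with the literals on one side and the variables and clauses on the other. Join each variable to its two literals by edges of size $2$. Join each clause to its literals by edges of size $1$. Literals and variables have capacity $2$, and a clause with $r$ literals has capacity $r-1$. We ask whether each edge can be assigned to an endpoint without exceeding any capacity.

Given a satisfying assignment, let each variable send one edge to its false literal and each clause send one edge to a true literal. Variables and clauses keep their other edges. This respects all capacities.

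Conversely, suppose all capacities are respected. Each variable sends an edge to at least one of its literals, which is then full. Declare one such literal false. Each clause also sends an edge to a literal, and that literal cannot have been declared false. The formula is therefore satisfied.

The graph has at most $7L$ vertices on each side and at most $15L$ edges. Every vertex has degree at most $3$, and its incident edges have total size at most $4$.

**Bins and columns.** Spread the two sides evenly over two disjoint sets of $\lfloor b/2\rfloor\ge b/3$ bins. Let $f(v)$ be the bin of vertex $v$. Adjacent vertices have different bins, and each bin has at most $t:=\lceil21L/b\rceil$ vertices.

Let $F(v)$ consist of the bins of $v$ and its neighbors. Then $|F(v)|\le4$, and each bin belongs to $F(v)$ for at most $4t$ vertices $v$. A greedy coloring therefore gives colors $\kappa(v)\in[16t]$ such that distinct vertices of the same color have disjoint sets $F(v)$.

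We first build a packing instance of high dimension, whose coordinates we call *columns*. It has one piece for each edge $uv$ and two kinds of columns.

- There is an *address column* for each bin $a$. Piece $uv$ has entry $1$ if $a\notin\{f(u),f(v)\}$, and entry $0$ otherwise. In this column, bin $a$ has capacity $0$ and all other bins have capacity $15L$.
- There is a *color column* for each color. Piece $uv$ has its edge size in columns $\kappa(u)$ and $\kappa(v)$, and $0$ in the others. In column $\kappa(v)$, bin $f(v)$ has the capacity of vertex $v$. All other capacities in color columns equal $4$.

The address columns require exactly that each piece $uv$ go to $f(u)$ or $f(v)$. Such a placement corresponds to assigning edges to endpoints.

Under such a placement, a piece contributes to color column $c$ of bin $a$ only if it has an endpoint $v$ with $\kappa(v)=c$ and $a\in F(v)$. For each pair $(a,c)$, there is at most one such vertex $v$. The total contribution is thus at most $4$. When $a=f(v)$, it equals the total size assigned to $v$. Hence this packing instance is feasible exactly when the formula is satisfiable.

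If the pieces exceed the total capacity of some column, output a trivial infeasible instance. Otherwise, add unit vectors as pieces until the total in every column equals its total capacity. This adds $O(b^2L)$ pieces and does not affect feasibility.

**Reducing the dimension.** Split the color columns into $d$ groups of at most $\lceil16t/d\rceil$ columns, and add the address columns to the first group. Read each group as one mixed-radix integer, with radix $5$ for color columns and $15L+1$ for address columns. Every piece entry and capacity is smaller than its radix. Since $\lceil16t/d\rceil\le336L/(bd)+17$, all resulting numbers are less than
$$5^{\lceil16t/d\rceil}(15L+1)^b=O\bigl(2^{800L/(bd)}L^b\bigr).$$

A feasible packing remains feasible after this conversion. Conversely, a feasible packing of the converted instance fills every bin exactly, because total size equals total capacity.

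Consider the least significant column of a group. In each bin, the column sum is nonnegative and congruent to the capacity modulo the radix, so it is at least the capacity. The totals over all bins agree, so equality holds in every bin. Subtract this column, divide by its radix, and repeat. Every column of every bin is thus filled exactly, and the packing was feasible before the conversion. ∎

### C.2 Proof of Theorem 5.2

Let $\eta$ be the constant from Section 2, and set $\delta=\eta/8000$. Take a 3-CNF formula with $L$ clauses. Implicit constants below may depend on the fixed numbers $n$ and $k$. Both arguments apply to goods and to chores by Lemma 3.3.

(a) Apply Lemmas 5.1 and 4.4 with $b=n-1$ and $d=1$. The script has two classes, $S=O(L)$, and
$$R\le2^{800L/(n-1)}L^{O(1)}.$$

If $k=3$, Lemma 3.4(a) gives $m=O(LR^2)$. If $k\ge4$, Lemma 3.4(b) with $h=k-3$ and $R_1=n+2$ gives $m=O(LR^{1/(k-3)})$. In both cases there are at most $k$ types, and $n-1$ agents share a valuation. With the smallest permitted $H$, all values have $O(L)$ bits.

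We have $n-1\ge2n/3$, and $k-3\ge k/4$ when $k\ge4$. Both $|I|$ and the construction time are therefore at most
$$2^{7200L/(nk)}L^{O(1)}.$$
Since $\delta nk\ge1$, an algorithm running in time $O(|I|^{\delta nk})$ would decide the formula in total time $2^{7200\delta L}L^{O(1)}=O(2^{\eta L})$. This contradicts ETH.

(b) Apply Lemmas 5.1 and 4.4 with $b=\lceil n/2\rceil$ and $d=\lfloor n/2\rfloor$, so that $bd\ge n^2/5$. Use Lemma 3.4(c) and the smallest permitted $H$. In polynomial time, we obtain an instance with
$$m=O(L),\qquad U=H=O(mR)\le2^{4000L/n^2}L^{O(1)}.$$
An algorithm running in time $2^{o(m)}U^{\delta n^2}$ would decide the formula in time $2^{4000\delta L+o(L)}=O(2^{\eta L})$. This again contradicts ETH. ∎

## D Omitted Proofs from Section 6

### D.1 Proof of Theorem 6.1

Suppose (a) fails, and fix any $\ell$. We construct an instance that violates (c) for this $\ell$.

**An improving trade.** Form a multigraph on $N$ with an edge $ij$ for every $\tau\in\mathcal T$ and every two distinct agents $i,j\in N(\tau)$. This edge represents the equation $c_i/c_j=\tau_i/\tau_j$, whose right side is positive. Choose positive scales that satisfy the equations of a spanning forest. Some other edge must be violated.

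That edge closes a cycle of distinct agents $i_1,\dots,i_r$, where $2\le r\le n$. Read indices cyclically, and let $\tau^t$ be the type on the edge $i_ti_{t+1}$. Exactly one equation on the cycle fails, so
$$\prod_{t=1}^r\tau^t_{i_t}\ne\prod_{t=1}^r\tau^t_{i_{t+1}}.\tag{5}$$

Consider moving $\xi_t$ items of type $\tau^t$ from $i_t$ to $i_{t+1}$, where a negative number means a transfer in the other direction. The value of agent $i_t$ changes by
$$\xi_{t-1}\tau^{t-1}_{i_t}-\xi_t\tau^t_{i_t}.$$
Up to sign, the determinant of this linear map is the difference between the two sides of (5). Hence some real vector $\xi$ makes all $r$ changes positive. This condition is open and is preserved by positive scaling, so we may take $\xi$ integral. Let $Q=\max_t|\xi_t|$.

**The instance.** Round $t\in[r]$ contains $m_t$ items of type $\tau^t$. Let $\mu$ and $\nu$ be the largest and smallest nonzero absolute values in these types. Choose $m_1,\dots,m_r$ successively so that
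$$\nu\left(\frac{m_t}{n}-Q\right)-\mu\sum_{s<t}m_s>\ell\mu.\tag{6}$$

Take any TEF$\ell$ allocation, and suppose some agent $i\in N(\tau^t)$ receives fewer than $Q$ items in round $t$. Some other agent $j$ receives at least $m_t/n$ items in that round.

If $\tau^t_i>0$, then after round $t$ agent $i$ envies $j$ by at least the left side of (6). Otherwise, all coordinates of $\tau^t$ are negative, and $j$ envies $i$ by at least that amount. Deleting $\ell$ items reduces envy by at most $\ell\mu$, so both cases contradict TEF$\ell$.

Thus, for every $t$, both $i_t$ and $i_{t+1}$ hold at least $Q$ items from round $t$. The trade $\xi$ can be carried out in the final allocation. It strictly benefits every agent on the cycle and leaves all other bundles unchanged. No TEF$\ell$ allocation of this instance is Pareto optimal, so (c) fails. ∎
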